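# Big Data Portfolio Optimization: A Short Proof of the Out-Sample Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the out-sample guarantee for regularized linear investment policies stated as Theorem 1 of *Big Data Portfolio Optimization*. The proof varies a single observation and bounds a single covariance. It uses no generalization theorem, martingale or outside concentration inequality. It yields the stated constants for every sample size and confidence level, which the original argument misses because its stability estimate is too small by a factor of two.

## 1 Introduction

Portfolio selection in the tradition of Markowitz [10] starts from a model of the returns. The manuscript [1] starts from a sample, and chooses a linear policy by maximizing a regularized in-sample utility. Its main theorem says that the out-sample certainty equivalent of this policy falls below the in-sample one by at most an explicit $O(1/\sqrt n)$ term.

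The simplest earlier argument we know is the one followed in [1], due to Bousquet and Elisseeff [3] and presented in [11]. It combines a stability theorem, a separate bound on the norm of the policy, and a generalization theorem. The last rests on McDiarmid's inequality, and hence on a martingale decomposition with Hoeffding's lemma applied to each increment.

This note removes that layer. The gap between the in- and out-sample utilities is an average of $n$ symmetric terms. The derivative of its moment generating function can therefore be computed from the last term alone, with all other observations held fixed, and Cauchy–Schwarz bounds the result. The stability and norm bounds also become two cases of one inequality.

We add one elementary fact, Lemma 2, solely to reach the stated coefficient of $1/n$. Even without it, our bound is smaller than the one the argument of [1] gives once its stability constant is corrected (see the Appendix).

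Several ingredients come from earlier work. The strong convexity comparison, the resampling identity for the mean and the sensitivity estimates are standard in stability theory [3, 13]. The passage to certainty equivalents is that of [1]. Lemma 3 is a variant of Chatterjee's differential inequality method [5], using Grüss's covariance bound [7] and the exponential tilting familiar from Hoeffding's lemma [8]. The closest argument in learning theory is that of Feldman and Vondrák [6], who derive concentration from stability by placing exponential weights on many independent samples.

Other routes are longer or give different statements. Rademacher bounds for linear policies [9] need symmetrization, contraction and McDiarmid's inequality, and leave a $1/\sqrt n$ term that does not depend on the confidence level. The moment bounds of [4, 12] have better rates for less stable algorithms, but do not give the constants sought here. Bazier-Matte and Delage [2] study the same portfolio model further. We recall the sharper norm bound and the coefficient $1+\gamma+2\gamma^2$ below from that work, and claim no novelty for them.

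## 2 Model and Main Results

### 2.1 Assumptions and definitions

The market is a random pair $(R,X)\in\mathbb R\times\mathbb R^p$ with $|R|\le\bar r$ and $\|X\|\le\xi$, where $\bar r,\xi>0$ and the norm is Euclidean. The features need not be independent.

The utility $u:\mathbb R\to\mathbb R$ is concave, strictly increasing and $\gamma$-Lipschitz, with $u(0)=0$ and right derivative $1$ at $0$. Thus $\gamma\ge1$ and

$$-\gamma|t|\le u(t)\le t. \tag{1}$$

Given an i.i.d. sample $\{(r_i,x_i)\}_{i=1}^n$ and $\lambda>0$, let

$$\Psi(q)=\boldsymbol E\,u(R\,q^TX),\qquad \hat\Psi(q)=\frac1n\sum_{i=1}^n u(r_i\,q^Tx_i),\qquad \hat q=\arg\max_q\{\hat\Psi(q)-\lambda\|q\|^2\}.$$

The certainty equivalents are $\mathrm{CE}=u^{-1}\circ\Psi$ and $\hat{\mathrm{CE}}=u^{-1}\circ\hat\Psi$. The function $u^{-1}$ is increasing and convex on $(-\infty,\sup u)$. We write $\nabla u^{-1}$ for a fixed choice of its left or right derivative, extended by $+\infty$ beyond this interval.

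### 2.2 Out-sample complexity

Put $B=(\bar r\xi)^2/(2\lambda)$ and

$$\Omega_0=B\left(\frac{\gamma^2}{n}+\frac{1+\gamma+2\gamma^2}{\sqrt{2n}}\sqrt{\log(1/\delta)}\right),\qquad
\Omega=B\left(\frac{\gamma^2}{n}+\frac{\gamma(1+3\gamma)}{\sqrt{2n}}\sqrt{\log(1/\delta)}\right).$$

Here $\Omega$ is the constant of [1], and $\Omega_0\le\Omega$ because $\gamma\ge1$.

**Theorem 1.** *For every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathrm{CE}(\hat q)\;\ge\;\hat{\mathrm{CE}}(\hat q)-\Omega_0\cdot\nabla u^{-1}(\hat\Psi(\hat q))\;\ge\;\hat{\mathrm{CE}}(\hat q)-\Omega\cdot\nabla u^{-1}(\hat{\mathrm{CE}}(\hat q)).$$

The outer inequality is Theorem 1 of [1]. If its last factor is read as the reciprocal $1/u'(\hat{\mathrm{CE}}(\hat q))$, that version follows from our first inequality.

The proof uses three lemmas. The first locates the policy, the second controls the mean gap, and the third turns information about one observation into a tail bound.

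We begin by changing units. Set

$$Z=\frac{RX}{\bar r\xi},\qquad Z_i=\frac{r_ix_i}{\bar r\xi},\qquad q=\frac{\bar r\xi}{2\lambda}\,w,\qquad v(t)=\frac{u(Bt)}{B}.$$

Then $Z$ and the $Z_i$ lie in the unit ball, and $v$ satisfies the same assumptions as $u$. Moreover, $u(R\,q^TX)=B\,v(w^TZ)$ and $\lambda\|q\|^2=B\|w\|^2/2$. For $0\le k\le n$, let $w_k$ maximize

$$F_k(w)=\sum_{i\le k}v(w^TZ_i)-\frac n2\|w\|^2.$$

By strong concavity, $w_k$ exists, is unique and depends continuously on the sample. We have $w_0=0$, and $w_n$ is $\hat q$ in the new units.

**Lemma 1.** *$\|w_n\|\le1$ and $\|w_n-w_{n-1}\|\le\gamma/n$.*

*Proof.* Strong concavity gives $F_k(w_k)-F_k(w)\ge\frac n2\|w-w_k\|^2$. Adding this inequality for $F_k$ at $w_n$ and for $F_n$ at $w_k$ gives

$$n\|w_n-w_k\|^2\le\sum_{i>k}\big[v(w_n^TZ_i)-v(w_k^TZ_i)\big].$$

For $k=0$, the right side is at most $n\|w_n\|$ by (1). For $k=n-1$, it is at most $\gamma\|w_n-w_{n-1}\|$. □

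**Lemma 2.** *Let $Y,D$ be possibly dependent random vectors in the unit ball, and let $D'$ be a copy of $D$ independent of $(Y,D)$. Then, with $t_+=\max(t,0)$,*

$$\boldsymbol E\,\big(Y^T(D-D')\big)_+\le1.$$

*Proof.* For $x,y\in[-1,1]$,

$$4(x-y)_+\le2(1+x)(1-y)\le3+(x-2y)^2.$$

Indeed, the middle term is nonnegative and exceeds $4(x-y)$ by $2(1-x)(1+y)$. The last term exceeds the middle one by $(1-x+y)^2+3y^2$.

Apply the first inequality with $x=Y^TD$ and $y=Y^TD'$. The middle term is affine in $y$, so averaging over $D'$ replaces $y$ by $Y^Tm$, where $m=\boldsymbol ED$. The second inequality then gives

$$4\,\boldsymbol E\,\big(Y^T(D-D')\big)_+\le3+\boldsymbol E\|D-2m\|^2=3+\boldsymbol E\|D\|^2\le4.\qquad\square$$

**Lemma 3.** *Let $A,G$ be bounded functions of two independent random elements $S,Y$, with $\boldsymbol E[A\mid G]=G$. Suppose that, for each fixed $S$, we have $\boldsymbol E_YA\le\mu$, and $A$ and $G$ stay in intervals of lengths $a>0$ and $b>0$ respectively. Then, with probability at least $1-\delta$,*

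$$G\le\mu+\sqrt{ab\log(1/\delta)/2}.$$

*Proof.* Fix $S$, and reweight the law of $Y$ by the density $e^{\theta G}/\boldsymbol E_Ye^{\theta G}$. Under any law, a variable confined to an interval has standard deviation at most half its length. By Cauchy–Schwarz under the reweighted law,

$$\frac{d}{d\theta}\,\frac{\boldsymbol E_Y[Ae^{\theta G}]}{\boldsymbol E_Y[e^{\theta G}]}=\operatorname{Cov}_\theta(A,G)\le\frac{ab}4.$$

The ratio is therefore at most $\mu+\theta ab/4$ for $\theta\ge0$. Clearing the denominator and averaging over $S$,

$$\frac{d}{d\theta}\boldsymbol Ee^{\theta G}=\boldsymbol E[Ge^{\theta G}]=\boldsymbol E[Ae^{\theta G}]\le\Big(\mu+\frac{\theta ab}4\Big)\boldsymbol Ee^{\theta G}.$$

Hence $\boldsymbol Ee^{\theta G}\le e^{\theta\mu+\theta^2ab/8}$. For $t>0$, Markov's inequality with $\theta=4t/(ab)$ gives $\boldsymbol P\{G>\mu+t\}\le e^{-2t^2/(ab)}$. □

*Proof of Theorem 1.* Let $\psi(w)=\boldsymbol E\,v(w^TZ)$, and put

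$$A_i=v(w_n^TZ_i)-\psi(w_n),\qquad G=\frac1n\sum_{i=1}^nA_i=\frac{\hat\Psi(\hat q)-\Psi(\hat q)}B.$$

Since $w_n$ is symmetric in the observations, the pairs $(A_i,G)$ all have the same law. Thus $\boldsymbol E[A_n\mid G]=G$. We apply Lemma 3 with $A=A_n$, $S=(Z_1,\dots,Z_{n-1})$, $Y=Z_n$ and $\mu=\gamma^2/n$.

Fix $S$, which fixes $w_{n-1}$. By Lemma 1, $w_n=w_{n-1}+(\gamma/n)D$, where $D$ is a function of $Y$ with $\|D\|\le1$. Let $w_n'$ and $D'$ be obtained from an independent copy of $Y$. Then $w_n'$ has the law of $w_n$ and is independent of $Y$. Since $v$ is increasing and $\gamma$-Lipschitz, Lemma 2 gives

$$\boldsymbol E_YA_n=\boldsymbol E\big[v(w_n^TY)-v({w_n'}^TY)\big]\le\mu\,\boldsymbol E\,\big(Y^T(D-D')\big)_+\le\mu. \tag{2}$$

As $Y$ varies, $w_n$ moves by at most $2\gamma/n$. So $\psi(w_n)$ and each $v(w_n^TZ_i)$ with $i<n$ move by at most $2\mu$. Also, $v(w_n^TY)\in[-\gamma,1]$ by (1) and Lemma 1. We may therefore take

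$$a=1+\gamma+2\mu,\qquad nb=a+4(n-1)\mu.$$

Since $\sqrt{a\cdot nb}\le(a+nb)/2=1+\gamma+2\gamma^2$, Lemma 3 shows that $\Psi(\hat q)\ge\hat\Psi(\hat q)-\Omega_0$ with probability at least $1-\delta$.

On this event, the tangent line to the increasing convex function $u^{-1}$ at $\hat\Psi(\hat q)$ gives the first inequality of the theorem. The second holds because $\Omega_0\le\Omega$, the function $\nabla u^{-1}$ is nonnegative and nondecreasing, and $\hat\Psi(\hat q)=u(\hat{\mathrm{CE}}(\hat q))\le\hat{\mathrm{CE}}(\hat q)$ by (1). □

### 2.3 Big Data Phenomenon

The dimension enters the proof only through $\xi$. If each feature satisfies $X_j^2\le\nu$, we may take $\xi^2=\nu p$. With the other parameters fixed, this gives $\Omega_0=O(p/\sqrt n)$, the rate discussed in [1]. Theorem 2 of [1], which replaces $\xi$ by a bound holding only with high probability, is a separate statement and is not treated here.

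## 3 Conclusion

The out-sample guarantee follows from the effect of one observation on the policy. Symmetry reduces the gap to that observation, strong concavity limits its influence, and a covariance bound gives the Gaussian tail.

## 4 Appendix

The following claims support the comparison with earlier arguments and are not used in the proof. We work in the units of Section 2.2.

**Claim 1.** *Replacing one observation can change the utility at a test point by $2\gamma^2/n$, twice the bound in Lemma 2 of [1]. Moreover, McDiarmid's inequality applied to $G$ cannot in general give the coefficient $\gamma(1+3\gamma)$.*

*Proof.* Take $v(t)=t$, so that $\gamma=1$. Let $Z=1$ with probability $\varepsilon\in(0,1)$ and $Z=-1$ otherwise. Then $w_n$ is the sample mean, and flipping one observation changes $w_nZ$ by $2/n$.

Here $G=w_n(w_n+1-2\varepsilon)$. Flipping one entry of the all-ones sample changes $G$ by $(6-4\varepsilon-4/n)/n$. McDiarmid's inequality with differences $c/n$ gives the deviation $c\sqrt{\log(1/\delta)/(2n)}$. For small $\varepsilon$ and large $n$, we must take $c>4=\gamma(1+3\gamma)$. □

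The constant used in [1] is the one proved in [3] for deleting an observation, rather than replacing it. With the factor of two restored, the argument of [1] gives

$$B\left(\frac{2\gamma^2}{n}+\frac{\gamma(1+5\gamma)}{\sqrt{2n}}\sqrt{\log(1/\delta)}\right).$$

Omitting our Lemma 2 and using $\|D-D'\|\le2$ in (2) gives the same first term and a smaller second term. The next claim shows that reaching $\gamma^2/n$ requires some step that uses the particular form $v(w^Tz)$.

**Claim 2.** *If $v(w^Tz)$ is replaced by a general function $f(w,z)$, concave and $1$-Lipschitz in $w$, then there is no constant $C$ for which $G\le1/n+C\sqrt{\log(1/\delta)/n}$ always holds with probability at least $1-\delta$.*

*Proof.* Take $n=1$, $f(w,z)=1-\|w-z\|$, and $Z$ uniform on the standard basis of $\mathbb R^4$. We have

$$f(w,Z_1)-\tfrac12\|w\|^2\le\|w\|-\tfrac12\|w\|^2\le\tfrac12,$$

with equality at $w=Z_1$, which is therefore the maximizer. Then $G=\boldsymbol E_Z\|Z_1-Z\|=3\sqrt2/4>1$ surely, and the bound fails for $\delta$ close to $1$. □
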